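# Inferring Unambiguous Grammars from Structural Queries Needs Time $2^{s^\delta}$, unless NP Has Subexponential Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara's algorithm infers a context-free grammar from queries about its *skeletons*. Its running time is polynomial in the size of a deterministic tree automaton, which can be exponential in the size $s$ of the grammar. We give a conditional lower bound of the same kind, even for unambiguous grammars. Suppose that, for some $\varepsilon>0$, 3SAT has no randomized algorithm with running time $2^{n^\varepsilon}$. Then there is a $\delta>0$ such that no algorithm whose hypotheses are context-free grammars infers all unambiguous grammars in time $2^{s^\delta}$ times a polynomial in the size of the counterexamples. This holds even if the algorithm may ask both structural and string queries and need only output some grammar for the right language. The hard targets have sentences of length $s^{O(\log s)}$, and the proof does not use the PCP theorem. For targets whose skeletons have size at most $s$, a known PCP gives the bound $2^{s^{1/(\log\log s)^a}}$, for a constant $a$, under the same assumption.

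## 1. Introduction

We study how the time needed to infer a grammar from structural information depends on the size of the grammar. Sakakibara [14, 15] showed that a teacher who answers questions about skeletons, that is, derivation trees without nonterminal labels, makes every context-free grammar inferable. For right sides of bounded length, the time is polynomial in the size of the counterexamples and in the number of states of the minimum deterministic tree automaton for the skeletons.

That number can be very large. Consider the unambiguous grammar below, with start symbol $A_1$.

$$A_i\to aA_{i+1}\mid bA_{i+1}\quad(1\le i<n),\qquad A_n\to aB,\qquad B\to aB\mid bB\mid c .$$

It says that the $n$-th letter is $a$. A frontier-to-root automaton meets the letters from right to left and must remember the last $n$ that it has seen, so it needs $2^n$ states. In general, for a grammar of size $s$ with bounded right sides and counterexamples of size $m$, the method guarantees time $2^{O(s)}m^{O(1)}$.

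One may hope that this cost is an accident of the method. Grammars of programming languages are meant to be unambiguous, and the skeletons of an unambiguous grammar are described by a *multiplicity* tree automaton of polynomial size. Such automata can be learned efficiently [9, 11]. However, a multiplicity automaton is not a grammar. It computes with cancellation and has no productions from which to build a parser. The question is whether a grammar can be obtained much faster than by Sakakibara's method.

We answer this negatively under the following hypothesis, which is implied by the randomized exponential time hypothesis.

> **(H)** For some $\varepsilon>0$, 3SAT on formulas of length $n$ has no bounded-error randomized algorithm with running time $O(2^{n^\varepsilon})$.

Our main result (Theorem 6.3) is that under (H), for some $\delta>0$, unambiguous grammars cannot be inferred with grammar hypotheses in time $2^{s^\delta}m^{O(1)}$. Thus the exponent $O(s)$ in Sakakibara's bound is optimal up to a polynomial. Giving up the intended structure does not help, since the bound applies to learners that output an ambiguous grammar with arbitrary skeletons.

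The proof turns a formula into a language. If the formula is satisfiable, the language has an unambiguous grammar of polynomial size. If not, every context-free grammar for it is exponentially large. Section 3 builds a combinatorial problem with a large gap. Section 4 encodes it as a language, and Section 5 proves the two bounds on grammar size. Section 6 shows that the teacher can be simulated without knowing a satisfying assignment. Section 7 treats short sentences.

## 2. Basic definitions of grammar and query

All grammars are context-free and have no empty right sides. The *size* of a grammar is the total length of its productions. Logarithms are to base 2.

**Definition** The *skeleton* of a derivation tree is obtained by erasing the labels of its interior nodes. Its *shape* is obtained by erasing the labels of the leaves as well. The size of a tree is its number of nodes.

**Definition** A *teacher* for an unknown grammar $G_U$ answers four kinds of queries.

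a) Is a given tree a skeleton of $G_U$?

b) Is a given string in $L(G_U)$?

c) Does a given grammar $H$ have the same skeletons as $G_U$? If not, a skeleton of exactly one of them is returned.

d) Does a given grammar $H$ satisfy $L(H)=L(G_U)$? If not, a string in exactly one of the two languages is returned.

**Definition** A randomized algorithm *infers* a class of grammars *in time* $T(s,m)$ if the following holds for every $G_U$ in the class of size at most $s$ and every teacher. The algorithm is given $s$. With probability at least $2/3$ it outputs a grammar $H$ with $L(H)=L(G_U)$. At every moment it has used at most $T(s,m)$ steps, where $m\ge1$ bounds the sizes of the counterexamples received so far. We take $T$ to be nondecreasing and computable in time polynomial in its value.

We write $\mathcal U$ for the class of unambiguous grammars over $\{0,1\}$ whose right sides have length at most 3.

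We use three standard facts.

- A grammar of size $s$ has a Chomsky normal form with $O(s)$ nonterminals.
- Given a grammar and a nondeterministic finite automaton that accepts only words of length $N$, one can find a word common to both, or report that none exists, in time polynomial in their sizes and $N$.
- *Positive 1-in-3 SAT* is NP-complete [7, 16]. An instance $\varphi$ is a set of three-element subsets of $\{1,\dots,n\}$, called clauses. It is satisfiable if some $x\in\{0,1\}^n$ has exactly one 1 in each clause.

By padding, we assume that $n$ is a power of 2 and that $\varphi$ has between 1 and $n$ clauses.

## 3. Gate system and satisfiability

**Definition** A *gate system* is a finite set of *units*, each with a nonempty finite set of *gates*. A unit is either a *leaf* or *inner*. An inner unit has

a) a sequence $U_1,\dots,U_P$ of units, called its *ports*, where $P\ge0$ and repetitions are allowed, and

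b) for each gate, a possibly empty list of *plans*. A plan is a tuple $(\pi_1,\dots,\pi_P)$ in which $\pi_t$ is a gate of $U_t$ or the blank $\bot$.

The port relation is acyclic. One inner unit with $P\ge1$ is the *root*, and one of its gates is the *goal*.

The system has *width* $Z$ if $Z\ge 2$ bounds the number of units, the numbers of gates and of ports of each unit, and the number of plans of each gate. Its *depth* is the number of units on a longest chain of ports. Unfolding the ports from the root gives a tree, whose nodes are called *occurrences* of units.

**Definition** A *solution* declares some gates of each unit *true*, so that

a) each leaf has at most one true gate,

b) every plan of a true gate of an inner unit has a true entry, and

c) the goal is true.

**Definition** A *$k$-listing* gives each occurrence of a leaf a list of at most $k$ of its gates. These gates are *known* at that occurrence. A gate is known at an occurrence of an inner unit if each of its plans has an entry that is known at the corresponding port. A blank is never true or known. The system *resists $k$-listings* if no $k$-listing makes the goal known at the root.

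A listing has two advantages over a solution. It selects $k$ gates instead of one, and it may treat different occurrences of the same unit differently. We use two kinds of inner units, the second of which neutralizes the latter advantage.

**Definition** In an *and-unit*, each gate has a set of *requirements*, each consisting of a port and a gate of that port. Each requirement gives one plan, which is blank at all other ports.

Such a gate is known exactly when all its requirements are known. It satisfies condition b) of a solution if all its requirements are true.

**Definition** Let $U$ be a unit and $O$ a finite abelian group. A *rotation of $U$ over $O$* has one port for each $t\in O$, and every port is $U$. Each gate has a set of *rows*, where a row $\rho$ maps each $o\in O$ to a gate of $U$ or to $\bot$. For each row $\rho$ and each $\mu\in O$, the gate has the plan $\pi_t=\rho(t+\mu)$.

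Such a gate satisfies condition b) if each of its rows contains a true gate.

**Lemma 3.1** *If a gate is known at an occurrence of a rotation, then each of its rows $\rho$ satisfies*

$$\frac1{|O|}\sum_{t\in O}\#\{o\in O:\rho(o)\text{ is known at port }t\}\ge1 .$$

(Proof) For each $\mu$ there is a $t$ such that $\rho(t+\mu)$ is known at port $t$. Different values of $\mu$ give different pairs $(t,t+\mu)$. □

**Proposition 3.2** *Given an instance $\varphi$ and $k\ge1$, one can construct in time $(nk)^{O(1)}$ a gate system of width $(nk)^{O(1)}$ and depth $O(\log n)$ with the following properties. If $\varphi$ is satisfiable, it has a solution. If $\varphi$ is unsatisfiable, it resists $k$-listings.*

(Proof) Take a prime $p$ between $64k^5n$ and $128k^5n$, and let $F$ be the field of $p$ elements. A *form* is either the characteristic vector of a clause or one of the vectors $h_r=(1,r,\dots,r^{n-1})$ with $r\in F$.

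For an interval $I\subseteq\{1,\dots,n\}$, a string $\sigma\in\{0,1\}^I$ and a form $q$, put $q(\sigma)=\sum_{j\in I}q_j\sigma_j\in F$. If $\sigma\ne\tau$, then $h_r(\sigma)=h_r(\tau)$ holds for fewer than $n$ values of $r$.

A *claim* is a pair $(q,a)$ with $q$ a form and $a\in F$. The string $\sigma$ satisfies it if $q(\sigma)=a$. A *condition* is a set of one or two claims, or the set $\Phi$ of all claims $(q,1)$ with $q$ a clause. A string in $\{0,1\}^n$ satisfies $\Phi$ exactly when it satisfies $\varphi$.

*The units.* Halve $\{1,\dots,n\}$ repeatedly. Each resulting interval $I$ has a unit $\mathrm{Cond}_I$ whose gates are the conditions.

If $|I|=1$, this unit is inner and has no ports. A condition satisfied by one of the two strings on $I$ has no plan. Every other condition has the empty tuple as its only plan.

If $I$ has halves $I_0$ and $I_1$, we introduce the following units.

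1. $\mathrm{Join}_I$ is an and-unit with ports $\mathrm{Cond}_{I_0}$ and $\mathrm{Cond}_{I_1}$. Its gates are the pairs $(A_0,A_1)$ of conditions. The gate $(A_0,A_1)$ requires $A_0$ at the first port and $A_1$ at the second.

2. $\mathrm{Sum}_I$ is a rotation of $\mathrm{Join}_I$ over $F^2$. Its gates are the ordered pairs of claims. The gate $((q,a),(q',a'))$ has the single row
$$(o,o')\mapsto\big(\{(q,o),(q',o')\},\ \{(q,a-o),(q',a'-o')\}\big).$$

3. For each $r\in F$, $\mathrm{Hash}_{I,r}$ is a leaf with gate set $F$.

4. $\mathrm{Check}_I$ is an and-unit whose ports are $\mathrm{Sum}_I$ and all the $\mathrm{Hash}_{I,r}$. Its gates are the triples $(A,r,o)$ with $A$ a condition and $r,o\in F$. Such a gate requires $o$ at $\mathrm{Hash}_{I,r}$, and it requires $((q,a),(h_r,o))$ at $\mathrm{Sum}_I$ for every $(q,a)\in A$.

5. $\mathrm{Cond}_I$ is a rotation of $\mathrm{Check}_I$ over $F$. The gate $A$ has, for each $r\in F$, the row $o\mapsto(A,r,o)$.

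The root is $\mathrm{Cond}_{\{1,\dots,n\}}$ and the goal is $\Phi$. The bounds on width and depth are immediate.

*The satisfiable case.* Let $x$ satisfy $\varphi$, and write $x_I$ for its restriction to $I$. Declare the following gates true:

- in $\mathrm{Cond}_I$ and $\mathrm{Sum}_I$, the gates whose claims $x_I$ satisfies;
- in $\mathrm{Join}_I$, the pairs $(A_0,A_1)$ satisfied by $x_{I_0}$ and $x_{I_1}$ respectively;
- in $\mathrm{Hash}_{I,r}$, the gate $h_r(x_I)$;
- in $\mathrm{Check}_I$, the gates $(A,r,h_r(x_I))$ such that $x_I$ satisfies $A$.

All requirements of a true gate are true. The row of a true gate of $\mathrm{Sum}_I$ has a true entry at $(q(x_{I_0}),q'(x_{I_0}))$. Row $r$ of a true gate of $\mathrm{Cond}_I$ has a true entry at $h_r(x_I)$. When $|I|=1$, a true gate has no plan. So this is a solution.

*The unsatisfiable case.* Fix a $k$-listing. A *weight* is a nonnegative function $w$ on $\{0,1\}^I$. We write $w(A)$ for the total weight of the strings that satisfy all claims in $A$. We prove the following by induction on $|I|$.

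> (∗) For every occurrence of $\mathrm{Cond}_I$ there is a weight $w$ of total at most $2k$ such that $w(A)\ge1$ for every known condition $A$.

At the root, (∗) shows that $\Phi$ can be known only if $\varphi$ is satisfiable. For $|I|=1$, give both strings weight 1. The induction step has three parts.

First consider an occurrence of $\mathrm{Sum}_I$. Below its port $t$, (∗) gives weights $w_t^0$ and $w_t^1$ on the two halves. Let $u(\sigma_0\sigma_1)$ be the average over $t$ of $w_t^0(\sigma_0)\,w_t^1(\sigma_1)$. The total of $u$ is at most $4k^2$.

The entries in the row of a gate $\alpha$ describe disjoint sets of strings, all of which satisfy $\alpha$. An entry known at port $t$ describes a set of product weight at least 1 at that port. By Lemma 3.1,

$$u(\alpha)\ge1\quad\text{for every known gate }\alpha.\tag{1}$$

Next consider an occurrence of $\mathrm{Check}_I$. Let $u$ be the weight just found for its port $\mathrm{Sum}_I$, and let $\Lambda_r$ be the list at its port $\mathrm{Hash}_{I,r}$. Put

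$$\mathrm{col}(r)=\sum_{\sigma\ne\tau,\ h_r(\sigma)=h_r(\tau)}u(\sigma)u(\tau),$$

where the sum is over ordered pairs. Call $r$ *good* if $\mathrm{col}(r)<1/2$. The mean of $\mathrm{col}(r)$ over $r\in F$ is at most $16k^4n/p$. Hence a uniform $r$ fails to be good with probability at most $1/(2k)$.

Call $\sigma$ *heavy* if $u(\sigma)>1/2$. For good $r$, distinct heavy strings have distinct values under $h_r$. Therefore the weight

$$w'(\sigma)=\Pr_r\big[\,\sigma\text{ is heavy, }r\text{ is good, and }h_r(\sigma)\in\Lambda_r\,\big]$$

has total at most $k$.

Suppose that $r$ is good and $(A,r,o)$ is known. Then $o\in\Lambda_r$. Let $B$ be the set of strings with $h_r$-value $o$, let $b$ be its $u$-weight, and let $\sigma$ be a member of largest weight. By (1), for each claim in $A$, the members of $B$ satisfying that claim have weight at least 1. In particular $b\ge1$, and

$$\tfrac12>\mathrm{col}(r)\ge b^2-b\,u(\sigma)\ge b-u(\sigma).$$

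Thus $\sigma$ is heavy, and the rest of $B$ has weight less than $1/2$. It follows that $\sigma$ satisfies every claim in $A$. Different values of $o$ give different strings $\sigma$. For any $r$, good or not, at most $k$ gates $(A,r,o)$ are known. Hence

$$\mathbb E_r\,\#\{o:(A,r,o)\text{ is known}\}\le w'(A)+\tfrac12.\tag{2}$$

Finally consider an occurrence of $\mathrm{Cond}_I$. Let $w'_t$ be the weight just found for its port $t$, and let $w$ be twice the average of the $w'_t$. Its total is at most $2k$. If $A$ is known, apply Lemma 3.1 to each row $r$, average over $r$, and use (2). This gives $w(A)/2+1/2\ge1$, which proves (∗). □

## 4. Language of a gate system

Fix a gate system of width $Z$ and depth $d$, and an integer $c\ge1$. Let $\ell=2^e$ be the least power of 4, with $e\ge2$, such that

$$\sqrt\ell\ge480\,e\,c^2Z.\tag{3}$$

Then $\ell=(Zc)^{O(1)}$. Let $K$ be the field of $\ell$ elements. The set of *names* is $V=K^2\times K^2$. We also regard a name as a string of $4e$ bits, or as an integer below $|V|$.

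**Definition** Fix distinct elements $\theta_1,\dots,\theta_{4e}\in K$, and fix $\ell+1$ pairwise non-proportional nonzero vectors in $K^2$. A *contest* has one *block* for each pair $j=(i,x)$, where $1\le i\le4e$ and $x$ is one of these vectors. A block consists of $\ell$ bits indexed by $K$. For a name $v=(v',v'')$, put

$$g_j(v)=x\cdot(v'+\theta_iv'').$$

The name $v$ *agrees* with block $j$ if the bit with index $g_j(v)$ equals the $i$-th bit of $v$. It *wins* the contest if it agrees with every block.

**Lemma 4.1** *A contest has at most one winner. If $v$ is uniform in $V$, each $g_j(v)$ is uniform in $K$, and $g_j(v)$ and $g_{j'}(v)$ are independent for $j\ne j'$.*

(Proof) Let $v$ and $w$ differ in their $i$-th bit. One of the chosen vectors $x$ is orthogonal to $(v'-w')+\theta_i(v''-w'')$. In block $(i,x)$ the two names demand different values of the same bit.

The map $g_j$ is the linear form with coefficient vector $(x,\theta_ix)$. These vectors are nonzero and pairwise non-proportional, which gives the second statement. □

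**Definition** A *box* is a word $y\,z\,y^R$, where $y\in\{0,1\}^c$ and $y^R$ is its reversal. We call $y$ and $y^R$ the *borders* and $z$ the *interior*. There are three kinds of boxes.

a) A *table* has as its interior a sequence of names, one for each element of some index set.

b) A *block box* has as its interior one block of a contest.

c) A *group* has as its interior a sequence of at most $\sqrt\ell$ block boxes.

Tables and groups are *outer* boxes. A contest is written as a fixed sequence of at most $6e\sqrt\ell$ groups, which is possible since it has $4e(\ell+1)$ blocks. The bits of table entries and of blocks are *data bits*. A *filling* of a box is an assignment to the data bits in it.

**Definition** A *text* of a leaf is a table indexed by its gates. A text of an inner unit with ports $U_1,\dots,U_P$ has the form

$$\mathit{Plan}\ \prod_{t=1}^{P}\big(\mathit{Down}_t\ \ (\text{a text of }U_t)\ \ \mathit{Up}_t\ \ \mathit{Contest}_t\big),$$

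where $\mathit{Plan}$, $\mathit{Down}_t$ and $\mathit{Up}_t$ are tables indexed by $V$. A *valid word* is a text of the root.

All valid words have the same length $N$. A uniform valid word is obtained by choosing all data bits and all left borders independently.

**Definition** Let $v$ be a name and $\gamma$ a gate of a unit. The pair $(v,\gamma)$ *survives* a text of a leaf if the entry with index $\gamma$ is $v$. It survives a text of an inner unit if the following hold.

a) The gate $\gamma$ has at least one plan. Let $\pi$ be the plan whose number is $\mathit{Plan}[v]$ modulo the number of plans of $\gamma$.

b) For each $t$ with $\pi_t\ne\bot$, the name $w=\mathit{Down}_t[v]$ satisfies $\mathit{Up}_t[w]=v$, and $(w,\pi_t)$ survives the text at port $t$.

c) The name $v$ wins all the contests $\mathit{Contest}_1,\dots,\mathit{Contest}_P$.

The *language* $L$ of the system consists of the valid words that no pair $(v,\text{goal})$ survives.

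The valid words have an evident unambiguous grammar $G_0$. Use one set of nonterminals for each unit, with separate nonterminals for the different places in its text. Generate a sequence of items by productions $X_i\to Y_iX_{i+1}$ and a final unit production. Generate a data bit by $X\to0\mid1$, and borders by $X_i\to0X_{i-1}0\mid1X_{i-1}1$. Add a start production leading to the root. The size of $G_0$ is $(Zc)^{O(1)}$, and all its derivation trees have one shape, which we call $\Theta$.

**Lemma 4.2** *The following hold.*

a) *$N$ and the size of $\Theta$ are at most $(Zc)^{O(d)}$.*

b) *$L$ contains at least half of the valid words.*

c) *A nondeterministic finite automaton for $\{0,1\}^N-L$ can be constructed in time $(Zc)^{O(d)}$.*

(Proof) There are at most $dZ^d$ occurrences, and each contributes $(Zc)^{O(1)}$ letters and nodes. This gives a).

A name that survives must win the first contest of the root. For a uniform valid word, some name does so with probability at most $2^{4e}\,2^{-4e(\ell+1)}\le1/2$. This gives b).

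For c), the automaton keeps its position in the word. It either guesses two corresponding border positions and checks that they differ, or guesses $v$ and checks that $(v,\text{goal})$ survives. The latter check proceeds from left to right and stores a constant number of names, gates and plan numbers for each of at most $d$ nested occurrences. □

## 5. Size of grammars for the language

### 5.1 A system with a solution

**Proposition 5.1** *If the system has a solution, then $L$ has a grammar in $\mathcal U$ of size $(Zc)^{O(1)}$, all of whose derivation trees have shape $\Theta$.*

(Proof) We assign a name, the *candidate*, to each text. For a leaf, it is the entry at the true gate, or a fixed name if no gate is true.

For an inner unit, start with a fixed name $v_0$. At port $t$, let $w_t$ be the candidate of the text at that port. Put $v_t=v_{t-1}$ if $v_{t-1}$ wins $\mathit{Contest}_t$, and $v_t=\mathit{Up}_t[w_t]$ otherwise. The candidate is $v_P$.

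We claim that if $\gamma$ is true and $(v,\gamma)$ survives a text, then $v$ is its candidate. This is clear for a leaf. For an inner unit, the plan used by $(v,\gamma)$ has a true entry $\pi_t$. By induction $\mathit{Down}_t[v]=w_t$, and so $v=\mathit{Up}_t[w_t]$. Since $v$ is the only winner of $\mathit{Contest}_t$, both cases in the definition give $v_t=v$. It also wins all later contests, so $v_P=v$.

Consequently, a valid word belongs to $L$ exactly when $(v,\text{goal})$ does not survive it for its candidate $v$.

Given a name $v$, one deterministic left-to-right traversal of the $G_0$-derivation tree computes the candidate and decides whether $(v,\text{goal})$ survives. Within an occurrence it needs a constant number of registers. Each holds a name, a partly read name, a gate, a plan number or a flag. At a port it passes down a pair $(w,\pi_t)$, or nothing, and receives a candidate and a flag.

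Thus each interior node has an *input* and an *output* value from a set of size $(Zc)^{O(1)}$. The input of a child is determined by the production, the parent's input, and the outputs of the earlier children. The parent's output is determined by the production, its input, and the outputs of all children.

Replace each nonterminal $X$ of $G_0$, other than the start symbol, by the triples $(X,\text{input},\text{output})$. Include exactly the productions consistent with these rules. Let the start symbol lead to the root triples with input $(v,\text{goal})$ whose output reports candidate $v$ and failure to survive.

For each valid word and each $v$, there is exactly one consistent labeling below the start symbol. Exactly one $v$ is the candidate. Hence the new grammar is unambiguous and generates $L$. Right sides have length at most 3, so its size is $(Zc)^{O(1)}$. □

### 5.2 A system that resists listings

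Call a set of fillings of a box *dense* if it contains at least a fraction $2^{-c}$ of all its fillings. The borders force any small grammar to treat the boxes as constituents.

**Lemma 5.2** *Let $H$ be a grammar in Chomsky normal form with $W$ nonterminals, where $8WN^3<2^c$. Suppose that all its words of length $N$ are valid, and that it generates at least a quarter of the valid words. Then one can fix all borders and choose a set $X_\beta$ of fillings for each outer box $\beta$ so that the following hold.*

a) *$H$ generates every word obtained by choosing a member of each $X_\beta$.*

b) *If $\beta$ is a table, $X_\beta$ is dense.*

c) *If $\beta$ is a group, $X_\beta$ has a dense subset $Y_\beta$ with this property: each member of $Y_\beta$ lies in a product of dense sets, one for each block, which is contained in $X_\beta$.*

(Proof) In a derivation tree of a word of length $N$, the *state* of a node is its nonterminal together with the interval of positions that it spans. There are at most $WN^2$ states. Subtrees with the same state can be exchanged.

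Fix a box. Suppose that a state occurs in such a tree, and that its interval contains one border of the box and is disjoint from the other. Then this state determines the border word $y$. Otherwise an exchange would give an invalid word of length $N$. Call a value of $y$ *exceptional* for the box if it arises in this way. There are at most $WN^2$ exceptional values.

Now take a tree in which the border of the box is not exceptional, and consider the lowest node that spans the whole interior. The interior has at least two letters, so the two children of this node meet inside it. If the node extended beyond the box, one child would contain one border and miss the other. Hence the node lies within the box. Call it the *node of the box*.

There are at most $N$ boxes, so a uniform valid word has an exceptional border with probability at most $WN^32^{-c}<1/8$. We can therefore fix all borders, none exceptional, so that $H$ generates the resulting word for more than $1/8$ of the assignments to the data bits.

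Let $q$ be a state whose interval contains the interior of a box $\beta$ and lies within $\beta$. Let $X(\beta,q)$ be the set of fillings for which the nonterminal of $q$ derives the letters in that interval.

A filling of a table or block box is *bad* if it belongs to some $X(\beta,q)$ that is not dense. For a group, let $Y(\beta,q)$ consist of the members of $X(\beta,q)$ with no bad block. A filling of the group is bad if it belongs to some $Y(\beta,q)$ that is not dense.

For each box, at most a fraction $WN^22^{-c}$ of the fillings are bad. So some generated word with our fixed borders has no bad box. Fix a derivation tree for it. For each outer box $\beta$, let $q_\beta$ be the state of its node, and put $X_\beta=X(\beta,q_\beta)$. These nodes span disjoint intervals, which gives a). Property b) holds because no table of the word is bad.

For a group put $Y_\beta=Y(\beta,q_\beta)$. This set contains the filling of our word, which is not bad, so it is dense. Take any member of $Y_\beta$ and substitute a derivation of it at the node of $\beta$. The borders are unchanged, so in the new tree each block box $\beta'$ of the group has a node, with some state $q'$. These nodes are disjoint and lie in the substituted subtree. The product of the sets $X(\beta',q')$ therefore contains the chosen member and is contained in $X_\beta$. Each factor is dense, since no block of the member is bad. □

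**Lemma 5.3** *Let $X_\beta$ be as in Lemma 5.2 c). For all but a fraction $10c^2/\ell$ of the names $v$, some member of $X_\beta$ has $v$ agreeing with all its blocks.*

(Proof) Choose $y$ uniformly from $Y_\beta$. Call a data position *biased* if one of its two values has probability greater than $3/4$. Such a position has entropy less than $5/6$. The entropy of $y$ falls short of its number of bits by at most $c$, so by subadditivity there are at most $6c$ biased positions. By Lemma 4.1, at most a fraction $6c/\ell$ of the names use one of them.

For each $y$, fix a product as in Lemma 5.2 c). Call a position *frozen* for $y$ if all members of the corresponding factor have the same bit there. A dense factor has at most $c$ frozen positions. Let $f(j,z)$ be the probability that position $z$ of block $j$ is frozen. Then $\sum_{j,z}f(j,z)\le c\sqrt\ell$.

Let $v$ be a name that uses no biased position and for which the conclusion fails. For every $y$, some factor of its product has no member with which $v$ agrees. So for some $j$, position $g_j(v)$ of block $j$ is frozen and $y$ has the wrong bit there. Let $a_j$ be the probability of this event for block $j$. Then

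$$a_j\le\tfrac34,\qquad a_j\le f(j,g_j(v)),\qquad A:=\sum_ja_j\ge1 .$$

It follows that

$$\sum_{j\ne j'}f(j,g_j(v))\,f(j',g_{j'}(v))\ \ge\ A^2-\sum_ja_j^2\ \ge\ A\big(A-\tfrac34\big)\ \ge\ \tfrac14 .$$

By Lemma 4.1, the mean of the left side over all names is at most $(c\sqrt\ell/\ell)^2=c^2/\ell$. So these names form a fraction at most $4c^2/\ell$. Finally, $6c+4c^2\le10c^2$. □

**Proposition 5.4** *Suppose that the system resists $4c$-listings. Let $H$ be a grammar in Chomsky normal form that generates at least a quarter of the valid words, and all of whose words of length $N$ are in $L$. Then $H$ has at least $2^c/(8N^3)$ nonterminals.*

(Proof) Suppose not, and take the sets $X_\beta$ of Lemma 5.2. For a table $\beta$, say that a name is *missing* at index $z$ if no member of $X_\beta$ has that entry at $z$. Let $f_z$ be the fraction of names missing at $z$. Density gives $2^{-c}\le\prod_z(1-f_z)\le2^{-\sum_zf_z}$, and hence

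$$\sum_zf_z\le c.\tag{4}$$

At each occurrence of a leaf, list the gates $\gamma$ with $f_\gamma>1/4$. By (4), this is a $4c$-listing. We prove the following by induction from the leaves.

> (∗∗) If $\gamma$ is not known at an occurrence, then for at least $3/4$ of the names $v$, the outer boxes of that occurrence and its descendants can be filled from the sets $X_\beta$ so that $(v,\gamma)$ survives.

For a leaf, this is the definition of the list. For an inner occurrence, choose a plan $\pi$ of $\gamma$ with no known entry. Discard the following names $v$.

1. Those with $f_v\ge1/(2Z)$ in $\mathit{Plan}$. There are at most $2Zc$.

2. Those with $f_v>1/4$ in some $\mathit{Down}_t$. There are at most $4c$ for each $t$.

3. Those missing at more than $|V|/4$ indices of some $\mathit{Up}_t$. By (4), that table has at most $c|V|$ missing pairs, so there are at most $4c$ such names for each $t$.

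4. Those excluded by Lemma 5.3 for some group of the $P$ contests. By (3), they form a fraction at most $Z\cdot6e\sqrt\ell\cdot10c^2/\ell\le1/8$.

Since $|V|\ge80Zc$, at most $10Zc+|V|/8\le|V|/4$ names are discarded.

Let $v$ be a remaining name. At least $|V|/(2Z)$ values of $\mathit{Plan}[v]$ select $\pi$, so one of them is not missing. All contests can be filled so that $v$ wins them.

For each $t$ with $\pi_t\ne\bot$, we need a name $w$ with three properties: $\mathit{Down}_t[v]=w$ is possible, $\mathit{Up}_t[w]=v$ is possible, and $(w,\pi_t)$ can survive at port $t$. Each property excludes at most a quarter of the names, the third by induction. So such a $w$ exists. All these choices concern different outer boxes and can be made together. This proves (∗∗).

The goal is not known at the root. By (∗∗) and Lemma 5.2 a), $H$ generates a valid word that some pair $(v,\text{goal})$ survives. This word is not in $L$, a contradiction. □

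Apply Proposition 3.2 with $k=4n$, and take $c=n$. Then $N=n^{O(\log n)}$. The language obtained from $\varphi$ has an unambiguous grammar of size $n^{O(1)}$ if $\varphi$ is satisfiable. Otherwise every grammar for it has size $2^{n-O(\log^2n)}$ or more.

## 6. Simulation of the teacher and complexity

Choose a sufficiently large absolute constant $C_0$, and put

$$s_0=(Zc)^{C_0},\qquad m_0=(Zc)^{C_0d}.$$

Then $s_0$ bounds the size in Proposition 5.1, and $m_0$ bounds the quantities in Lemma 4.2.

**Lemma 6.1** *Suppose that an algorithm infers the grammars of Proposition 5.1 in time $T$, and put $T_0=T(s_0,m_0)$. There is a randomized procedure that takes a gate system and $c$, runs in time polynomial in $T_0$ and $m_0$, and behaves as follows.*

a) *If the system has a solution, it accepts with probability at least $2/3$.*

b) *If the system resists $4c$-listings and $T_0m_0^5\le2^c$, it accepts with probability at most $1/3$.*

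(Proof) We use the following test of a grammar $H$.

1. Draw $R=O(\log(T_0+1))$ uniform valid words. If one of them is in $L-L(H)$, return it.

2. Using the automaton of Lemma 4.2 c), search for a word of length $N$ in $L(H)-L$. If there is one, return it.

3. Otherwise *approve* $H$.

The test takes time polynomial in $m_0$, $R$ and the size of $H$. A grammar for $L$ is always approved. If $H$ generates fewer than a quarter of the valid words, then by Lemma 4.2 b) it is approved with probability at most $(3/4)^R$. Choose $R$ so that this is at most $1/(3T_0)$.

Run the inference algorithm with size bound $s_0$ for at most $T_0$ steps, and answer its queries as follows.

- A string membership query is answered according to $L$.
- A structural membership query is answered positively exactly when the tree has shape $\Theta$ and its frontier is in $L$.
- On a string equivalence query $H$, test $H$ and return the word found. Test the final output in the same way.
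- On a structural equivalence query $H$, form the grammar $H_\Theta$ generating the frontiers of those skeletons of $H$ that have shape $\Theta$. Its nonterminals are the pairs of a nonterminal of $H$ and a node of $\Theta$. Test $H_\Theta$. If a word is found, return the skeleton of shape $\Theta$ with that frontier.

Accept as soon as a grammar is approved. Reject if this never happens.

Suppose that the system has a solution, and let $G_U$ be the grammar of Proposition 5.1. Every answer given is a correct answer for $G_U$, and every counterexample has size at most $m_0$. Unless we have already accepted, the algorithm therefore reaches its output within $T_0$ steps. A correct output is approved. This proves a).

Under the assumptions of b), every tested grammar has a Chomsky normal form with $O(T_0m_0)$ nonterminals. For large $C_0$ this is less than $2^c/(8N^3)$. By Proposition 5.4, such a grammar either fails step 2 or generates fewer than a quarter of the valid words. There are at most $T_0$ tests, so the probability of an approval is at most $1/3$. □

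**Theorem 6.2** *There is a constant $C$ with the following property. If $\mathcal U$ can be inferred in time $T(s,m)$, then positive 1-in-3 SAT has a bounded-error randomized algorithm whose running time is polynomial in $T(n^C,n^{C\log n})$ and $n^{\log n}$.*

(Proof) Put $c=n$ and apply Proposition 3.2 with $k=4n$. For a suitable $C$ we have $s_0\le n^C$ and $m_0\le n^{C\log n}$. If $T_0m_0^5\le2^n$, use Lemma 6.1. Otherwise try all $2^n$ assignments, which is then within the stated time. □

**Theorem 6.3** *Assume (H). There is a $\delta>0$ such that no algorithm with context-free grammars as hypotheses infers $\mathcal U$ in time $2^{s^\delta}m^{O(1)}$. This holds although the algorithm may use all four kinds of queries and may output any grammar for $L(G_U)$.*

(Proof) A 3SAT formula of length $n'$ reduces in polynomial time to an instance with $n\le(n')^{C_1}$, for a constant $C_1$. By Theorem 6.2, such an algorithm would decide it in time $2^{O(n^{C\delta}+\log^2n)}$. This contradicts (H) when $\delta<\varepsilon/(CC_1)$. □

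## 7. Shorter sentences

The targets above have sentences of quasi-polynomial length, because the gate system has logarithmic depth. A system of constant depth gives short sentences at a small cost in the exponent. We use the following theorem of Dinur, Harsha and Kindler [5, Theorem 1.4], stated in terms of constraints.

**Proposition 7.1** ([5]) *There are constants $a_0,\eta>0$ and a polynomial-time reduction from 3SAT formulas of length $n$ to systems of $n^{O(1)}$ constraints with the following properties. Each constraint is decidable in polynomial time and involves at most $q=\lceil(\log\log n)^{a_0}\rceil$ variables, over an alphabet of size at most $n$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise no assignment satisfies more than a fraction $n^{-\eta}$ of them.*

**Theorem 7.2** *Assume (H). There is a constant $a$ such that no algorithm with context-free grammars as hypotheses infers $\mathcal U$ in time $2^{s^{1/(\log\log s)^a}}m^{O(1)}$, even when every skeleton of the target is promised to have size at most $s$.*

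(Proof) For each variable of the constraint system take a leaf whose gates are its possible values. Take an and-unit with these leaves as ports. Its gates are the *views*, where a view is a constraint together with an assignment to its variables. A view requires the corresponding value at each of those variables.

The root is a rotation of this unit over a cyclic group of order $n^q$. Its only gate, the goal, has one row for each constraint. The row contains each satisfying view of that constraint once and is blank elsewhere. This system has depth 3 and width $n^{O(q)}$. An assignment satisfying all constraints gives a solution.

Put $c=\lfloor n^{\eta/(2q)}/4\rfloor$ and $k=4c$, and suppose that a $k$-listing makes the goal known. Average Lemma 3.1 over the constraints. At some port, the mean number of known satisfying views per constraint is at least 1.

Choose each variable independently and uniformly from its list at that port, or arbitrarily if the list is empty. Each known view is chosen with probability at least $k^{-q}$, and distinct views of one constraint exclude each other. So some assignment satisfies a fraction at least $k^{-q}>n^{-\eta}$ of the constraints. Hence the system resists $4c$-listings whenever the formula is unsatisfiable.

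Apply Lemma 6.1, giving the algorithm the size bound $s=m_0=n^{O(q)}$, which also bounds the size of $\Theta$. For $a=2a_0+1$, both $s^{1/(\log\log s)^a}$ and $\log m_0$ are $o(c)$. The condition in Lemma 6.1 b) therefore holds for large $n$. We obtain an algorithm for 3SAT with running time $2^{o(c)}=2^{n^{o(1)}}$, contrary to (H). □

## 8. Discussions

The closest earlier work is Sakakibara's [14, 15], which extends Angluin's algorithm [2] to skeletons and supplies the upper bound. The report [14] takes its counterexamples from a stream of examples, and we have used the equivalence queries of [15]. Angluin and Kharitonov [3] showed, under cryptographic assumptions, that nondeterministic automata and context-free grammars cannot even be predicted efficiently with membership queries. An argument of that kind cannot apply to unambiguous grammars with structural queries, because multiplicity tree automata predict them efficiently [9, 11].

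Our bound concerns the form of the hypothesis, as do those of Pitt and Warmuth [12] for consistent automata and of Koch, Strassle and Tan [10] for decision trees. Indeed, our reduction could tell the learner the language. At most one name survives at the root, so the construction of Proposition 5.1, with the candidate omitted, gives a small unambiguous grammar for the valid words *outside* $L$. It needs no solution. Thus $L$ is the difference of two known unambiguous grammars of the same shape, and the whole difficulty is to write this difference as one grammar. The gap between polynomial and exponential size is analogous to that of Atserias and Müller [4] for resolution proofs, although the constructions are different.

Several ingredients have antecedents.

- Gate systems are a variant of the minimum monotone satisfying assignment problem [1]. Umans [17] obtained a polynomial gap, without PCPs, for another variant.
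- Proposition 3.2 combines polynomial fingerprints with the familiar device of keeping a short list of candidates along a tree of intervals.
- Exchanging subtrees to bound the size of a grammar for a finite language is standard; see Filmus [6]. So is the entropy count of biased positions in Lemma 5.3.
- The contest exploits the cost of complementing an unambiguous description. Superpolynomial bounds for that problem are due to Raskin [13] and to Göös, Kiefer and Yuan [8]; see also [18] for circuits and grammars. We need a bound that applies to every dense set of words, and have proved it directly.

The results have limits. The exponent $\delta$ is small, and we have not tried to optimize it. We have not proved the bound $2^{s^\delta}$ for sentences of polynomial length. Our targets are unambiguous but are not claimed to be LR grammars, so the corresponding bound for deterministic parsers is not established here.
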